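\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Pow}{\mathcal{P}}

\title{Supermodular Locality Sensitive Hashes from Membership Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Berman and Blaschko showed that, for a list of standard set similarities in suitable encodings, having a locality sensitive hash coincides with being supermodular in the symmetric difference.
We give a short, self-contained proof of their classification, including the LSHability statements that they quote from earlier work.
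Each supermodular similarity on the list is the probability that a random sequence of membership queries fails to tell two sets apart, and both properties follow at once from this description.
The negative entries are witnessed on three elements, and in all but one of the non-LSHable cases the same inequality refutes both properties.
We also show that, on base sets of at least three elements, no change of encoding makes a non-LSHable similarity on the list supermodular.
\end{abstract}

\section{Introduction}

A locality sensitive hash (LSH) represents a similarity as the collision probability of a random function, so that large collections can be compared through short signatures \cite{Broder,Charikar}.
Supermodularity of a similarity, taken with respect to the set of elements on which its arguments disagree, is useful for a different reason: it yields convex surrogates for the associated loss \cite{YB15}.

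Berman and Blaschko \cite{BB} found that these two properties coincide on the standard set similarities of Table~\ref{tab:main}, apart from one encoding of the intersection similarity.
Their proof treats the two properties separately.
Supermodularity is decided in seven propositions, most of which parametrize a Venn diagram of three sets and determine the sign of a sum of four fractions.
This extends computations of Yu and Blaschko for the Jaccard and S{\o}rensen--Dice similarities \cite{YB15,YB16}; a shorter two-case computation for Jaccard appears in \cite{BBRY}.
LSHability is quoted from Chierichetti and Kumar \cite{CK} and from Chierichetti, Kumar, Panconesi and Terolli \cite{CKPT}.
The correspondence is then read off by comparing the answers.

In this work, we derive both properties from one construction.
Hash a set $X$ by asking random questions of the form ``is $v\in X$?'' and recording the answers.
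Flipping the elements of a set $A$ leaves the hash unchanged exactly when no element of $A$ was asked about.
The collision probability is therefore the probability that a random set misses $A$, and any such probability is supermodular in $A$.
Only a collision probability remains to be computed, and we need neither a case analysis on the added element nor the theory of LSH-preserving functions.

The ingredients are familiar, and we claim no novelty for the hash families.
Our sampling procedure is a sequential form of MinHash \cite{Broder} and of bit sampling \cite{IM}, repeated a random number of times as in \cite{CK}.
Similarities defined by the leaves of a random decision tree are well known as kernels \cite{DG}, and the submodularity of hitting probabilities goes back to Choquet \cite{Choquet}.
For the negative entries we use Charikar's triangle inequality \cite{Charikar}, the two-element witness of \cite[Proposition~1]{BB}, and a coupling obstruction for three pairs that appears in Angel and Spinka \cite[Section~1]{AS}.
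Each fact we need from these works is proved below.
Our contribution is the observation that the hashes, once written as queries, themselves prove supermodularity.
We have not seen this argument elsewhere.

\subsection{Summary of Key Results}

\begin{enumerate}
\item Every similarity defined by membership queries is LSHable and supermodular (Lemma~\ref{lem:query}). Two query procedures cover all supermodular rows of Table~\ref{tab:main} (Propositions~\ref{prop:sampling} and~\ref{prop:intersection}).
\item Witnesses on three elements settle the negative entries. Together with one derivative, this completes the classification of \cite{BB} (Theorem~\ref{thm:main}).
\item On base sets of at least three elements, no non-LSHable row has a supermodular encoding, whereas the intersection similarity has one for any number of labels (Propositions~\ref{prop:goodencoding} and~\ref{prop:noencoding}). The proofs in \cite{BB} cover only the tabulated encodings.
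\end{enumerate}

Section~\ref{sec:sub} fixes notation, and Section~\ref{sec:main} contains the entire proof of the classification.
Section~\ref{sec:more} is supplementary.
It treats general encodings and gives a brief proof of the result of \cite{BB} that LSH-preserving functions preserve supermodularity.

\subsection{Open Problems}

Supermodularity does not imply LSHability in general (Remark~\ref{rem:general}), and the cardinality intersection shows that the converse fails for a fixed encoding.
Query similarities (Definition~\ref{def:query}) have both properties, which suggests the following question.

\begin{problem}[Recognizing query similarities]
Which inequalities characterize the query similarities among the similarities that are both LSHable and supermodular?
\end{problem}

\section{Submodularity}\label{sec:sub}

Throughout, $V=\{1,\dots,n\}$ with $n\geq 1$.

\begin{definition}[Supermodular set function \cite{Fujishige}]
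The \emph{decrements} of $f:\Pow(V)\to\mathbb{R}$ are
\begin{equation}
D_vf(A)=f(A)-f(A\cup\{v\}),\qquad v\in V,\quad A\subseteq V\setminus\{v\}.
\end{equation}
The function $f$ is \emph{supermodular} if every $D_vf$ is non-increasing in $A$, \emph{submodular} if every $D_vf$ is non-decreasing in $A$, and \emph{modular} if both hold.
It is \emph{decreasing} if every $D_vf$ is non-negative.
\end{definition}

Thus a single chain of three sets along which some $D_vf$ is not monotone shows that $f$ is neither submodular nor supermodular.

\section{Submodularity and LSHability of Set Similarities}\label{sec:main}

A \emph{similarity} is a symmetric function $S$ with values in $[0,1]$ and $S(X,X)=1$.

\begin{definition}[LSHability]
A similarity $S$ is \emph{LSHable} if some random function $h$ satisfies $\Pr[h(X)=h(Y)]=S(X,Y)$ for all $X,Y$.
\end{definition}

\begin{definition}[Supermodular similarity \cite{BB}]
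For a similarity $S$ on $\Pow(V)$, put $f_X(A)=S(X,X\sd A)$.
We call $S$ \emph{supermodular} if every $f_X$ is decreasing and supermodular.
We call it \emph{submodular}, or \emph{modular}, if every $f_X$ is so.
\end{definition}

\begin{definition}[Two encodings of the intersection similarity \cite{BB,CK}]\label{def:intersection}
Let $K\subseteq V$ and $a,b\geq0$ with $a+b|K|\leq1$.
The \emph{identity intersection} is $S(X,Y)=a+b|X\cap Y\cap K|$ for $X\neq Y$.
The \emph{cardinality intersection} has the same formula, except that $S(X,Y)=1$ whenever $X$ and $Y$ are \emph{equivalent}, meaning that $X\cap K=Y\cap K$ and $|X\setminus K|=|Y\setminus K|$.
\end{definition}

The formulas in Table~\ref{tab:main} apply to $X\neq Y$, and we read $0/0$ as $0$ (see Remark~\ref{rem:conventions} for other conventions).
The Forbes coefficient can exceed $1$; as in \cite{BB}, we apply the definitions to it nonetheless.

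\begin{table}[t]
\caption{The classification of \cite[Table~1]{BB}, with $I=|X\cap Y|$, $O=|V\setminus(X\cup Y)|$ and $\Delta=|X\sd Y|$.
The Jaccard, Anderberg and S{\o}rensen--Dice similarities are S{\o}rensen$_\gamma$ with $\gamma=1,2,\frac12$.
The Hamming, Rogers--Tanimoto and Sokal--Sneath~1 similarities are Sokal--Sneath$_\gamma$ with $\gamma=1,2,\frac12$.
``Neither'' means that some $f_X$ is neither submodular nor supermodular.}\label{tab:main}
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{lcp{0.24\textwidth}cl}
\toprule
name & $S(X,Y)$ & w.r.t.\ $X\sd Y$ & LSHable & Propositions\\
\midrule
S{\o}rensen$_\gamma$, $\gamma\geq1$ & $\frac{I}{I+\gamma\Delta}$ & supermodular & yes & \ref{prop:sampling}\\
Sokal--Sneath$_\gamma$, $\gamma\geq1$ & $\frac{I+O}{I+O+\gamma\Delta}$ & supermodular;\newline modular if $\gamma=1$ & yes & \ref{prop:sampling}, \ref{prop:concave}\\
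Identity intersection & Definition~\ref{def:intersection} & supermodular & yes & \ref{prop:intersection}\\
Cardinality intersection & Definition~\ref{def:intersection} & neither & yes & \ref{prop:intersection}, \ref{prop:neither}\\
\midrule
S{\o}rensen$_\gamma$, $0<\gamma<1$ & $\frac{I}{I+\gamma\Delta}$ & neither & no & \ref{prop:neither}, \ref{prop:triangle}\\
Sokal--Sneath$_\gamma$, $0<\gamma<1$ & $\frac{I+O}{I+O+\gamma\Delta}$ & submodular;\newline not supermodular & no & \ref{prop:concave}, \ref{prop:triangle}\\
Simpson & $\frac{I}{\min(|X|,|Y|)}$ & neither & no & \ref{prop:neither}, \ref{prop:triangle}\\
Forbes & $\frac{nI}{|X|\,|Y|}$ & neither & no & \ref{prop:neither}, \ref{prop:triangle}\\
Braun--Blanquet & $\frac{I}{\max(|X|,|Y|)}$ & neither & no & \ref{prop:neither}, \ref{prop:braun}\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Classification of set similarities \cite{BB}]\label{thm:main}
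The affirmative entries of Table~\ref{tab:main} hold for every $n\geq1$.
The negative entries hold for every $n\geq3$, where for the cardinality intersection we assume $|V\setminus K|\geq3$ and $a<1$.
In particular, for $n\geq3$, each row other than the cardinality intersection is LSHable if and only if it is supermodular.
\end{theorem}

In \cite{BB}, a negative entry asserts a counterexample for some base set and some parameters, so Theorem~\ref{thm:main} contains every entry of the original table.
The proof consists of the following lemma and the propositions named in the last column.

\subsection{Query Similarities are LSHable and Supermodular}

\begin{definition}[Query similarity]\label{def:query}
A \emph{query procedure} draws a random seed and then asks questions ``is $v\in X$?'' about its input $X\subseteq V$.
The seed and the previous answers determine whether it stops and, if not, what it asks next.
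It need not terminate.
Let $Q_X$ be the random set of elements it ever asks about.
The associated \emph{query similarity} is
\begin{equation}
S(X,Y)=\Pr[\,Q_X\cap(X\sd Y)=\emptyset\,].
\end{equation}
\end{definition}

\begin{lemma}\label{lem:query}
Every query similarity is an LSHable, supermodular similarity.
\end{lemma}
\begin{proof}
Use one seed for all inputs, and let $h(X)=(Q_X,X\cap Q_X)$.
If $Y$ agrees with $X$ on $Q_X$, the two runs coincide step by step, so $h(X)=h(Y)$.
Conversely, $h(X)=h(Y)$ implies that $X$ and $Y$ agree on $Q_X$.
Hence $h$ is an LSH for $S$, and in particular $S$ is symmetric.
Moreover,
\begin{equation}
D_vf_X(A)=\Pr[\,v\in Q_X\text{ and }Q_X\cap A=\emptyset\,],
\end{equation}
which is non-negative and non-increasing in $A$.
\end{proof}

\begin{proposition}[S{\o}rensen$_\gamma$ and Sokal--Sneath$_\gamma$, $\gamma\geq1$]\label{prop:sampling}
For $\gamma\geq1$, S{\o}rensen$_\gamma$ and Sokal--Sneath$_\gamma$ are query similarities.
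\end{proposition}
\begin{proof}
In independent rounds, ask about a uniformly random element of $V$.
Stop with probability $p$ after a ``yes'' and with probability $q$ after a ``no''.
Fix $X\neq Y$ and run the procedure on $X$.
A round draws an element of $X\sd Y$ with probability $\Delta/n>0$.
It draws an element outside $X\sd Y$ and stops with probability $(pI+qO)/n$.
The set $Q_X$ misses $X\sd Y$ exactly when the second event occurs before the first, so
\begin{equation}
S(X,Y)=\frac{pI+qO}{pI+qO+\Delta}.
\end{equation}
Take $(p,q)=(1/\gamma,0)$ and $(p,q)=(1/\gamma,1/\gamma)$, respectively.
\end{proof}

\begin{proposition}[Intersection similarity]\label{prop:intersection}
The identity intersection is a query similarity, and the cardinality intersection is LSHable.
\end{proposition}
\begin{proof}
Let the seed select one of the following branches.
\begin{itemize}
\item With probability $a$, ask nothing.
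\item For each $v\in K$, with probability $b$, ask about $v$. Stop if $v\in X$, and otherwise ask about everything.
\item With the remaining probability, ask about everything.
\end{itemize}
For $X\neq Y$, the set $Q_X$ misses $X\sd Y$ exactly in the first branch and in the branches with $v\in X\cap Y$.
Their total probability is $a+b|X\cap Y\cap K|$.
For the cardinality intersection, replace each set by a fixed representative of its equivalence class and then apply the same hash.
\end{proof}

\subsection{The Remaining Similarities}

\begin{proposition}[Sokal--Sneath$_\gamma$, $\gamma\leq1$]\label{prop:concave}
Sokal--Sneath$_\gamma$ is modular for $\gamma=1$.
For $0<\gamma<1$ its decrements increase strictly with $|A|$, so it is submodular and, if $n\geq2$, not supermodular.
\end{proposition}
\begin{proof}
We have $f_X(A)=\varphi(|A|)$, where
\begin{equation}\label{eq:phi}
\varphi(t)=\frac{n-t}{n-(1-\gamma)t},\qquad
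\varphi'(t)=-\frac{\gamma n}{(n-(1-\gamma)t)^2}.
\end{equation}
On $[0,n]$, the function $\varphi$ is therefore affine for $\gamma=1$ and strictly concave for $0<\gamma<1$.
\end{proof}

For the rest of this section, let $n\geq3$, $X=\{1,2\}$ and $d=D_1f_X$. Explicitly,
\begin{align*}
d(\emptyset)&=1-S(X,\{2\}), & d(\{3\})&=S(X,\{1,2,3\})-S(X,\{2,3\}),\\
d(\{2\})&=S(X,\{1\})-S(X,\emptyset), & d(\{2,3\})&=S(X,\{1,3\})-S(X,\{3\}).
\end{align*}

\begin{proposition}[The entries ``neither'']\label{prop:neither}
Under the assumptions of Theorem~\ref{thm:main}, $f_X$ is neither submodular nor supermodular in each row marked ``neither''.
\end{proposition}
\begin{proof}
For the cardinality intersection, number the elements so that $1,2,3\notin K$.
Along the chain $\emptyset\subset\{j\}\subset\{2,3\}$, the values of $d$ are
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{lc|ccc}
 & j & d(\emptyset) & d(\{j\}) & d(\{2,3\})\\
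\hline
\text{S{\o}rensen}_\gamma,\ 0<\gamma<1 & 2 & \frac{\gamma}{1+\gamma} & \frac{1}{1+\gamma} & \frac{1}{1+2\gamma}\\
\text{Simpson} & 2 & 0 & 1 & \frac12\\
\text{Forbes} & 2 & 1-\frac n2 & \frac n2 & \frac n4\\
\text{Braun--Blanquet} & 3 & \frac12 & \frac16 & \frac12\\
\text{Cardinality intersection} & 3 & 1-a & a-1 & 1-a
\end{array}
\]
The first three rows rise and then fall, and the last two fall and then rise.
\end{proof}

\begin{proposition}[A common obstruction]\label{prop:triangle}
For $n\geq3$ and $0<\gamma<1$, none of S{\o}rensen$_\gamma$, Sokal--Sneath$_\gamma$, Simpson and Forbes is LSHable.
\end{proposition}
\begin{proof}
If $\{1\}$ and $\{2\}$ both collide with $X$, they collide with each other. An LSH therefore forces
\begin{equation}\label{eq:triangle}
S(X,\{1\})+S(X,\{2\})\leq1+S(\{1\},\{2\}).
\end{equation}
In all four cases $S(\{1\},\{2\})=S(X,\emptyset)$, so \eqref{eq:triangle} is the supermodular inequality $d(\{2\})\leq d(\emptyset)$.
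Proposition~\ref{prop:concave} and the first three rows above show that it fails.
\end{proof}

\begin{proposition}[Braun--Blanquet similarity]\label{prop:braun}
For $n\geq3$, the Braun--Blanquet similarity is not LSHable.
\end{proposition}
\begin{proof}
Suppose it has an LSH, and discard events of probability zero.
Distinct singletons never collide.
Each of $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ collides with each of its own two singletons with probability $\frac12$, and hence always with one of them.
The three pairs have no common element, so they never all collide.
By transitivity, the three possible collisions between them are then disjoint events.
Each has probability $\frac12$, a contradiction.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}[Conventions]\label{rem:conventions}
For $n\geq4$, the Simpson and Forbes entries do not depend on the value given to $0/0$.
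Along $\emptyset\subset\{2\}\subset\{2,3\}$, the decrement $D_4f_X$ equals $0,\frac12,0$ for Simpson and $S(X,X)-\frac n3,\frac n4,\frac n{12}$ for Forbes.
Neither these values nor \eqref{eq:triangle} evaluate $S$ at an empty set.
The same witness works if the Forbes formula is also used on the diagonal, giving $S(X,X)=\frac n2$.
\end{remark}

\begin{remark}[Beyond the table]\label{rem:general}
For $n\geq3$, the similarity $\max(1-\frac25\Delta,\frac15)$ is supermodular, as its decrements are $\frac25,\frac25,0,\dots$.
It is not LSHable.
The three events $h(\emptyset)=h(\{i\})$, $i=1,2,3$, would each have probability $\frac35$ and pairwise intersections of probability at most $\frac15$, so their union would have probability at least $\frac65$.
This answers the first question of \cite[Problem~1]{BB} in the negative.
\end{remark}

\section{Encodings and Transformations}\label{sec:more}

\subsection{Supermodular Encodings}

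The caption of \cite[Table~1]{BB} phrases the correspondence in terms of the existence of a supermodular encoding.
We verify that it remains true when arbitrary encodings are allowed.

\begin{definition}[Encoding]
An \emph{encoding} of a similarity $S$ on a finite set $\mathcal{X}$ is a surjection $\pi:\Pow(W)\to\mathcal{X}$ with $W$ finite.
We call $C$ a \emph{code} of $\pi(C)$.
The encoding is \emph{supermodular} if $T(C,C')=S(\pi(C),\pi(C'))$ is a supermodular similarity.
\end{definition}

The intersection similarity of \cite{CK} is defined on $\Pow(K)\times\{1,\dots,m\}$, and gives distinct points $(X,i)$ and $(Y,j)$ the value $a+b|X\cap Y|$.
Definition~\ref{def:intersection} encodes it for $m=2^{|V\setminus K|}$ and for $m=|V\setminus K|+1$, respectively.

\begin{proposition}[Any number of labels]\label{prop:goodencoding}
The intersection similarity has a supermodular encoding for every $m\geq1$.
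\end{proposition}
\begin{proof}
Let $W$ consist of $K$ and new elements $w_1,\dots,w_{m-1}$.
Put $\pi(C)=(C\cap K,i)$, where $i$ is the least index with $w_i\in C$, or $i=m$ if there is none.
In the proof of Proposition~\ref{prop:intersection}, replace ``ask about everything'' by ``ask about all of $K$, and then about $w_1,w_2,\dots$ until the first yes''.
Another code agrees with $C$ on these elements exactly when it encodes the same point.
The resulting query similarity is therefore $T$, and Lemma~\ref{lem:query} applies.
\end{proof}

\begin{proposition}[Non-LSHable rows]\label{prop:noencoding}
For $n\geq3$, no non-LSHable row of Table~\ref{tab:main} has a supermodular encoding.
\end{proposition}
\begin{proof}
Forbes takes the value $n/2>1$, which violates monotonicity in every encoding.
For the other rows, write $V_i=V\setminus\{i\}$. The formulas give
\begin{equation}\label{eq:far}
S(V_i,V_j)<S(V_i,V)\qquad(i\neq j).
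\end{equation}
Suppose that $\pi$ is supermodular.
After taking the symmetric difference of all codes with a fixed one, we may assume $\pi(\emptyset)=V$.
Write $f_C(A)=T(C,C\sd A)$.
The usual lattice form of supermodularity \cite{Fujishige} gives
\begin{equation}\label{eq:lattice}
f_C(A)+f_C(B)\leq f_C(A\cup B)+f_C(A\cap B)\leq f_C(A\cup B)+1.
\end{equation}

\emph{Simpson.}
Let $A,B$ be codes of $V_1,V_2$, and let $C=A\cup B$.
As $f_\emptyset(A)=f_\emptyset(B)=1$, \eqref{eq:lattice} gives $T(\emptyset,C)=1$.
Monotonicity of $f_C$ then gives $T(A,C)=1$.
Thus $f_A(A)=f_A(C\setminus A)=1$, and so $f_A(C)=1$ by \eqref{eq:lattice}.
Since $A\sd B\subseteq C$, we obtain $S(V_1,V_2)=1$, contradicting \eqref{eq:far}.

\emph{The other three rows.}
Here $S(V,Y)=\varphi(n-|Y|)$, where $\varphi$ is the strictly decreasing function \eqref{eq:phi}, taken with $\gamma=1$ for Braun--Blanquet.
Let $A$ be an inclusion-minimal code of $V_i$, and let $B\subsetneq A$.
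By monotonicity of $f_\emptyset$, the set $\pi(B)$ is $V$ or some $V_j$.
Minimality excludes $j=i$, while monotonicity of $f_A$ and \eqref{eq:far} exclude $j\neq i$.
Hence $f_\emptyset(B)=1>f_\emptyset(A)$.
By \eqref{eq:lattice}, $A$ is not a union of two proper subsets, so it is a singleton $\{w_i\}$.

Let $Z=\pi(\{w_1,w_2\})$.
Monotonicity of $f_{\{w_1,w_2\}}$ gives $S(Z,V_i)\geq S(Z,V)$ for $i=1,2$.
This excludes $Z=V$ and, by \eqref{eq:far}, every $Z=V_j$.
Hence $|Z|\leq n-2$, and \eqref{eq:lattice} for $f_\emptyset$ yields $2\varphi(1)\leq\varphi(2)+1$.
For $\gamma<1$ this contradicts strict concavity.

For Braun--Blanquet, monotonicity of $f_{\{w_i\}}$ gives $S(V_i,Z)\geq S(V_1,V_2)=\frac{n-2}{n-1}$ for $i=1,2$, which forces $Z=V\setminus\{1,2\}$.
The first inequality of \eqref{eq:lattice}, with $C=\{w_3\}$, $A=\{w_1,w_3\}$ and $B=\{w_2,w_3\}$, now reads
\[
2\,\frac{n-2}{n-1}\leq\frac{n-3}{n-1}+\frac{n-1}{n},
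\]
that is, $1\leq\frac{n-1}{n}$, a contradiction.
\end{proof}

\subsection{LSH-Preserving Functions}

Chierichetti and Kumar \cite[Theorem~3.1]{CK} proved that a function $F:[0,1)\to[0,1]$ preserves LSHability exactly when $F(t)=\sum_{i\geq0}c_it^i$ with $c_i\geq0$ and $\sum_ic_i\leq1$.
Starting from this characterization, \cite[Proposition~10]{BB} uses a second-order product rule to show that such functions preserve supermodularity.
This is an instance of the classical rule for increasing convex transformations \cite{Topkis}, and one factorization suffices to prove it.

\begin{proposition}[Preservation of supermodularity \cite{BB}]
Let $F$ be such a power series, and let $g:\Pow(V)\to[0,1]$ be decreasing and supermodular.
Then $F\circ g$ is decreasing and supermodular with values in $[0,1]$.
The same holds if $F(1)$ is redefined to be $1$.
\end{proposition}
\begin{proof}
The range is clear. We have
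\[
D_v(g^i)(A)=D_vg(A)\sum_{j=0}^{i-1}g(A)^j\,g(A\cup\{v\})^{i-1-j},
\]
and every factor on the right is non-negative and non-increasing in $A$.
So each $g^i$ is decreasing and supermodular, and these properties pass to non-negative combinations and limits.
Redefining $F(1)$ adds $(1-\sum_ic_i)\lim_{k\to\infty}g^k$, which is a function of the same kind.
\end{proof}

\end{document}
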